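\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,dsfont}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathsf A}
\renewcommand{\O}{\mathsf O}
\newcommand{\one}{\mathds 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\diag}{\operatorname{diag}}
\numberwithin{equation}{section}

\begin{document}

\title{Elicitability at finite precision and a converse to Osband's convexity condition}
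\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The difficulty of eliciting a statistical functional is usually measured by the dimension of a report from which it can be computed. This number is trivial unless the reports are restricted, and it is known only for special families of functionals. We study instead the smallest number $N(\eps)$ of reports for which some scoring function makes every optimal report reveal the functional to within $\eps$. No restriction is placed on the reports or on the form of the scoring function. For every smooth function of a smoothly identifiable functional, in any dimension and on possibly nonparametric classes of distributions, we prove that $N(\eps)=\eps^{-\kappa+o(1)}$, where $\kappa$ is read off from the Taylor series of the functional along mixtures. The same exponent governs the number of convex sets needed to cover the class so that the functional is nearly constant on each of them. Thus convexity is the only obstruction at finite precision. In particular, such a functional has $\kappa\le k$ if it is $k$-dimensional with convex level sets, whether or not it is elicitable. For non-constant real-valued functionals, $\kappa=1+r/2$, where $r$ is the number of directions in which the level sets are curved. Expected Shortfall and the variance have order $3/2$, and a spectral risk measure with $L$ levels has order $1+L/2$. CoVaR, Marginal Expected Shortfall and all higher central moments have order $2$.
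\end{abstract}

\section{Introduction}

A point forecast summarizes the distribution $F$ of a future observation $Y$ by the value $T(F)\in\R^k$ of a functional, such as a mean, a vector of quantiles or a risk measure. Forecasts are compared by means of a scoring function $S$, and the comparison is meaningful if $T(F)$ is the unique minimizer of $x\mapsto\E_F[S(x,Y)]$. If such an $S$ exists, then $T$ is called \emph{elicitable} \citep{LPS,Gneiting}. \citet{Osband} observed that the level sets of an elicitable functional are convex. For $k=1$ this condition is also sufficient under continuity assumptions \citep{Steinwart}. It rules out the variance and Expected Shortfall.

\citet{FZ} showed that Expected Shortfall becomes elicitable when it is reported together with Value at Risk. In their concluding section they proposed to call the smallest dimension of an elicitable vector containing a given functional its \emph{elicitability order}. They asked under which conditions Osband's observation has a converse for $k>1$. They also asked whether a functional that can be elicited once $k-1$ elicitable functionals are known is always part of an elicitable $k$-vector.

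Later work has revealed obstacles to this programme. First, a real number can encode a whole distribution, so the order is only meaningful relative to a class of admissible reports. \citet{FK21} developed the theory for several such classes and obtained tight bounds for Bayes risks, but no general formula is available. Second, convex level sets and conditional elicitability do not suffice for exact elicitation \citep{FK15}. The systemic risk measures CoVaR and Marginal Expected Shortfall are identifiable together with Value at Risk, yet these pairs are not elicitable \citep{FH}. Likewise, two equations identify the mean and the $n$th central moment, but \citet{Jia} proved that an elicitable and identifiable report determining this moment needs $n$ coordinates.

In this paper we show that the obstacles disappear if one counts digits instead of coordinates. Let $N(\eps)$ be the smallest size of a finite set of reports for which some scoring function elicits $T$ to within $\eps$, and define the order of $T$ as the exponent with which $N(\eps)$ grows. Theorem \ref{thm:main} determines this order for every smooth function of a smoothly identifiable functional. It also shows that the lower bound given by Osband's convexity argument is always attained. The scoring functions that attain it are built from the identification function, and they penalize errors larger than $\eps$ quadratically, up to a factor $\eps^{o(1)}$.

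As a consequence, both questions of \citet{FZ} have a positive answer at finite precision for these functionals; see Corollary \ref{cor:cxls} and the comments after it. For real-valued functionals the order is given by the rank of a single quadratic form (Theorem \ref{thm:scalar}). We use this to compute it for all spectral risk measures, for CoVaR and Marginal Expected Shortfall, and for all central moments.

Scoring functions with finitely many reports were studied by \citet{LS}, who showed that the sets on which the reports are optimal form a power diagram. Our problem is thus one of optimal approximation by functions that are constant on the cells of such a diagram. The closest results that we know of concern arbitrary convex partitions. \citet{Davydov} proved that a real-valued $C^2$ function of $n$ variables can be approximated to within $\eps$ on $O(\eps^{-(n+1)/2})$ convex cells, and that this rate cannot be improved if the Hessian is definite somewhere; see also \citet{DKS}. This corresponds to the case of maximal rank in Theorem \ref{thm:scalar}, in finite dimension and without incentives. We also borrow three ideas. Scores that proceed in stages are related to the lexicographic scores of \citet{FH} and to the hierarchical power diagrams in \citet{Whitmeyer}. The repeated rescaling in our main construction is in the spirit of \citet{Yomdin}. Newton polyhedra, optimized over linear coordinates, are used by \citet{Gressman} to study convex sets in the presence of curvature.

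Section \ref{sec:basic} contains the definitions and the lower bound, and Section \ref{sec:main} states the main theorem. Section \ref{sec:level} relates the order to the shape of the level sets, and Section \ref{sec:risk} treats risk measures. A discussion follows in Section \ref{sec:disc}. The longer proofs are collected in Section \ref{sec:proofs}.

\section{Properties of elicitability at finite precision}\label{sec:basic}

\subsection{Notation and definitions}

Throughout, $\F$ is a convex class of distributions on an observation domain $\O$, and $T\colon\F\to\R^k$ is a functional. If $S(a,\cdot)$ is integrable under every $F\in\F$, we write $\bar S(a,F)=\int S(a,y)\diff F(y)$, and similarly for other functions of $y$. Vectors carry the Euclidean norm, and linear and multilinear maps the operator norm. Smooth means infinitely differentiable.

\begin{defn}[Menu]
A \emph{menu} consists of a finite set $\A$ of reports, an $\F$-integrable scoring function $S\colon\A\times\O\to\R$ and a link $\xi\colon\A\to\R^k$. Its \emph{size} is the cardinality of $\A$, and the \emph{regret} of a report is
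\[
\Reg(a,F)=\bar S(a,F)-\min_{a'\in\A}\bar S(a',F).
\]
The menu is \emph{$\eps$-consistent} for $T$ if $\Reg(a,F)=0$ implies $\|\xi(a)-T(F)\|\le\eps$ for all $a\in\A$ and $F\in\F$.
\end{defn}

\begin{defn}[Order]
Let $N(\eps)\le\infty$ be the smallest size of an $\eps$-consistent menu for $T$. The \emph{order} of $T$ is
\[
\ord(T)=\limsup_{\eps\downarrow0}\frac{\log N(\eps)}{\log(1/\eps)}.
\]
\end{defn}

The order is the number of digits that a forecaster has to report for each digit of $T(F)$ that is revealed. An arbitrarily small perturbation makes $\xi$ injective, so a menu can also be viewed as an ordinary scoring function on a finite action domain in $\R^k$.

Next we define the quantity that will turn out to equal the order.

\begin{defn}[Newton index]
Let $P$ be a formal power series in $n$ variables with coefficients in $\R^k$. A vector of weights $w\in[0,1]^n$ is \emph{admissible} for $P$ if there is an invertible matrix $R$ such that every non-constant monomial $u^\alpha$ occurring in $P(Ru)$ satisfies $\alpha\cdot w\ge1$. The \emph{Newton index} $\kappa(P)$ is the infimum of $w_1+\dots+w_n$ over all admissible $w$. For a smooth function $f$, we write $\kappa(f,p)$ for the index of its Taylor series at $p$.
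\end{defn}

Informally, $P$ varies by about $\eps$ on a box with sides $\eps^{w_1},\dots,\eps^{w_n}$, and the index describes the largest volume of such a box. For instance, $u_1+u_2^2$ has admissible weights $(1,1/2)$.

Let $\Delta_n=\{u\in[0,1]^n:\sum_iu_i\le1\}$. For $F_0,\dots,F_n\in\F$ put
\begin{equation}\label{eq:f}
F_u=F_0+\sum_{i=1}^nu_i(F_i-F_0),\qquad f(u)=T(F_u),\qquad u\in\Delta_n.
\end{equation}
We call $T$ \emph{mixture-smooth} if every such $f$ extends smoothly to a neighbourhood of $\Delta_n$. In this case we set
\[
\kappa(T)=\sup\{\kappa(f,0): n\ge1,\ F_0,\dots,F_n\in\F\}.
\]
The first two derivatives of the functions \eqref{eq:f} at $0$ define a linear map $DT(F_0)$ and a symmetric bilinear map $D^2T(F_0)$ on the linear span of $\F-\F$.

\subsection{Basic results}

Let $N_c(\eps)$ be the smallest number of convex subsets of $\F$ which cover $\F$ and each of which is mapped by $T$ into a closed ball of radius $\eps$. At finite precision, Osband's argument takes the following form.

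\begin{prop}\label{prop:osband}
For every functional and every $\eps>0$ we have $N_c(\eps)\le N(\eps)$.
\end{prop}

\begin{proof}
Expected scores are affine in $F$. Hence the sets $\{F:\Reg(a,F)=0\}$, $a\in\A$, are convex, and they cover $\F$.
\end{proof}

\begin{lem}\label{lem:index}
\begin{enumerate}
\item[(i)] In the definition of admissible weights, $R$ can be taken to be orthogonal.
\item[(ii)] We have $\kappa(P\circ\Gamma)\le\kappa(P)$ for every linear map $\Gamma\colon\R^{n'}\to\R^n$.
\item[(iii)] The infimum defining $\kappa(P)$ is attained. For smooth $f$, the map $p\mapsto\kappa(f,p)$ is lower semicontinuous.
\end{enumerate}
\end{lem}

\begin{prop}\label{prop:lower}
If $T$ is mixture-smooth, then
\[
\liminf_{\eps\downarrow0}\frac{\log N_c(\eps)}{\log(1/\eps)}\ge\kappa(T).
\]
\end{prop}

Two derivatives already give a useful bound on the index.

\begin{lem}\label{lem:rank}
Let $T$ be mixture-smooth and $F\in\F$. Suppose that $DT(F)$ has rank $k$ and that, for some $v\in\R^k$, the restriction of $v^\top D^2T(F)$ to $\ker DT(F)$ has rank at least $r$. Then $\kappa(T)\ge k+r/2$.
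\end{lem}

\section{The order of a regular functional}\label{sec:main}

Let $\Theta\subset\R^\ell$ be open, bounded and convex, let $\theta\colon\F\to\Theta$ be a functional, and let $V\colon\Theta\times\O\to\R^\ell$ be $\F$-integrable. We use the following assumptions.

\medskip\noindent\textbf{Assumption (V1).} The set $\theta(\F)$ lies in a compact subset of $\Theta$. There is $c>0$ such that $\bar V(\theta(F),F)=0$ and $\|\bar V(x,F)\|\ge c\|x-\theta(F)\|$ for all $x\in\Theta$ and $F\in\F$.

\medskip\noindent\textbf{Assumption (V2).} The functions $\bar V(\cdot,F)$ are smooth, and their derivatives of each fixed order are bounded uniformly on $\Theta\times\F$.

\medskip\noindent\textbf{Assumption (V3).} There is a measurable function $b\ge1$ with $\|V(x,y)\|\le b(y)$ for all $x,y$ and $\hat b:=\sup_{F\in\F}\bar b(F)<\infty$.

\medskip
Assumption (V1) says that $V$ is a strict identification function for $\theta$, uniformly over $\F$. It implies that the Jacobian of $\bar V(\cdot,F)$ at $\theta(F)$ has an inverse of norm at most $1/c$. Assumption (V2) concerns expectations only, so $V$ itself may be discontinuous, as it is for quantiles. If $V$ is bounded, then $b$ can be a constant.

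\begin{defn}[Regularity]
A functional $T$ is \emph{regular} if $T=g\circ\theta$, where $g\colon\Theta\to\R^k$ is smooth and $\theta$ satisfies (V1)--(V3) for some $V$.
\end{defn}

Every smooth function of finitely many expectations of bounded variables is regular. In particular, so is every smooth functional on a finite observation domain. Nonparametric examples appear in Section \ref{sec:risk}. We do not assume that $\theta$ is elicitable, and the derivatives of $T$ may degenerate in any way.

\begin{thm}\label{thm:main}
Let $T$ be regular. Then $T$ is mixture-smooth, $\kappa(T)\le\ell$, and
\begin{equation}\label{eq:main}
\lim_{\eps\downarrow0}\frac{\log N(\eps)}{\log(1/\eps)}
=\lim_{\eps\downarrow0}\frac{\log N_c(\eps)}{\log(1/\eps)}=\kappa(T).
\end{equation}
Moreover, for every $\eta>0$ and all sufficiently small $\eps$ there is a menu of size at most $\eps^{-\kappa(T)-\eta}$ such that $|S(a,y)|\le b(y)$ and
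\begin{equation}\label{eq:strength}
\Reg(a,F)\ge\eps^\eta\,\|\xi(a)-T(F)\|^2\qquad\text{whenever }\|\xi(a)-T(F)\|>\eps.
\end{equation}
\end{thm}

Inequality \eqref{eq:strength} shows that the small size of the menu is not bought with negligible incentives. Up to the factor $\eps^\eta$, errors are penalized as they are by the squared error in the case of the mean.

\begin{rem}
The scoring functions in our construction are finite sums
\[
S(a,y)=c_a+\sum_ih_{a,i}^\top V(x_{a,i},y).
\]
This is a discrete version of Osband's principle, by which a smooth strictly consistent score is a line integral of $h(x)V(x,y)$; see \citet[Section 3]{FZ}. For exact elicitation the integral must not depend on the path, which is a severe constraint in dimension greater than one. In a menu, the report specifies the path as well as its end point, so no such constraint arises. The theorem shows that very few paths are needed.
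\end{rem}

The construction has two parts. First, the forecaster reports the steps of a rounded Newton-type iteration for the equation $\bar V(x,F)=0$. This locates $\theta(F)$ to within a small power of $\eps$, after which $T$ is, up to a negligible error, a smooth function of finitely many expectations. Second, these expectations are reported on a sequence of finer and finer anisotropic grids. Each grid is adapted to admissible weights at the point reported last. Since the index is invariant under linear maps, the loss at each step is a constant factor, even where $T$ degenerates.

\section{The shape of the level sets}\label{sec:level}

Theorem \ref{thm:main} yields the following converse to Osband's condition.

\begin{cor}\label{cor:cxls}
Let $T\colon\F\to\R^k$ be regular.
\begin{enumerate}
\item[(i)] If $T$ has convex level sets, then $\ord(T)\le k$. Equality holds if, in addition, $DT(F)$ has rank $k$ for some $F$.
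\item[(ii)] Suppose that $DT(F)$ has rank $k$ for all $F$. If the restriction of $D^2T(F)$ to $\ker DT(F)$ vanishes for all $F$, then $\ord(T)=k$. Otherwise, $\ord(T)\ge k+1/2$.
\end{enumerate}
\end{cor}

The condition in (ii) says that the level sets are not curved, which is the local form of their convexity. So this local form is necessary and sufficient for $T$ to have the same order as a vector of $k$ means.

The question about conditional elicitability has a similar answer. As noted by \citet[Section 6]{FZ}, a functional that is identifiable given $k-1$ identifiable functionals is a component of an identifiable $k$-vector. If this vector satisfies (V1)--(V3), then the functional has order at most $k$ by Theorem \ref{thm:main}.

For $k=1$, the curvature of the level sets determines the order completely.

\begin{thm}\label{thm:scalar}
Let $T\colon\F\to\R$ be regular and not constant. Let $r$ be the largest rank of the restriction of $D^2T(F)$ to $\ker DT(F)$, over all $F$ with $DT(F)\ne0$. Then
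\[
\ord(T)=1+\frac r2.
\]
\end{thm}

No formula of this kind holds for $k\ge2$, where the order need not be a multiple of $1/2$.

\begin{exmp}\label{ex:third}
Let $\F$ consist of all distributions on $[-1,1]^7$, and let $u=\E_F[Y]$. Put $p=(u_1,u_2)^\top$, $q=(u_2,u_3)^\top$ and
\[
T(F)=(u_6,u_7)^\top+u_4\,p+u_5\,q+\det(p,q)\,q .
\]
Then $4<\ord(T)\le13/3$.
\end{exmp}

\section{Spectral and systemic risk measures}\label{sec:risk}

Fix arbitrary positive constants $K_1,K_2,\dots$. For $d\in\{1,2\}$, let $\F_d$ be the class of distributions on $[0,1]^d$ with a smooth density that takes values in $[1/2,2]$ and whose $j$th derivative is bounded by $K_j$ for each $j\ge1$. This class is convex and infinite-dimensional. The span of $\F_d-\F_d$ contains every signed measure with a polynomial density and total mass zero. Lower bounds on the order carry over to every larger class.

We follow the sign convention of \citet{FZ}. Expected Shortfall at level $\alpha\in(0,1]$ and the spectral risk measure associated with a probability measure $\mu$ on $(0,1]$ are
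\[
\ES_\alpha(F)=\frac1\alpha\int_0^\alpha F^{-1}(s)\diff s,\qquad
\nu_\mu(F)=\int\ES_\alpha(F)\,\mu(\mathrm d\alpha).
\]

\begin{thm}\label{thm:spectral}
Let $L\in\{0,1,\dots,\infty\}$ be the number of points of the support of $\mu$ in $(0,1)$. On $\F_1$ we have $\ord(\nu_\mu)=1+L/2$. In particular, $\ord(\ES_\alpha)=3/2$ for $\alpha\in(0,1)$.
\end{thm}

\begin{rem}
For Expected Shortfall the optimal exponent is attained by restricting a score of \citet{FZ} to a grid. Let $U(x_1,y)=x_1-\max(x_1-y,0)/\alpha$ and
\[
S(x_1,x_2,y)=x_2^2/2-(1+x_2)U(x_1,y),
\]
where $x_1$ and $x_2$ range over grids in $[0,1]$ of mesh $\sqrt\eps$ and $\eps$, respectively. An optimal $x_1$ maximizes $\bar U(\cdot,F)$ over its grid. The unrestricted maximum is $\ES_\alpha(F)$, and the second derivative is bounded by $2/\alpha$, so the two maxima differ by at most $\eps/\alpha$. An optimal $x_2$ is a grid point closest to $\bar U(x_1,F)$. Thus Value at Risk needs only half as many digits as Expected Shortfall. By Theorem \ref{thm:spectral}, no other auxiliary report and no other scoring function gives a smaller exponent.
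\end{rem}

Now let $F\in\F_2$ be the distribution of $(Y_1,Y_2)$, let $\alpha,\beta\in(0,1)$, and let $v$ be the $\beta$-quantile of $Y_1$. \emph{CoVaR} and \emph{Marginal Expected Shortfall} are the $\alpha$-quantile and the mean of $Y_2$ given $Y_1\le v$.

\begin{prop}\label{prop:covar}
On $\F_2$, CoVaR and Marginal Expected Shortfall have order $2$. On $\F_1$, the variance has order $3/2$, and the $n$th central moment has order $2$ for every $n\ge3$.
\end{prop}

Hence the systemic risk measures can be elicited to any precision by bounded real-valued scores satisfying \eqref{eq:strength}, with the same exponent as a pair of means. For central moments, the unbounded gap between identification and exact elicitation found by \citet{Jia} does not appear in the order.

\section{Discussion}\label{sec:disc}

For regular functionals, we have shown that three numbers coincide: the exponent of the smallest consistent menu, the exponent of the smallest convex cover, and the Newton index. The first involves incentives, the second only convexity, and the third only derivatives along mixtures.

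The result concerns exponents. The menus depend on $\eps$, the constants in the general construction are large, and we make no claim about which functionals are exactly elicitable. It would be interesting to know how fast $N(\eps)/N_c(\eps)$ can grow, and when the factors $\eps^{\pm\eta}$ in Theorem \ref{thm:main} can both be replaced by constants. Our proof also uses more and more derivatives as $\eta$ decreases. We do not know whether $N$ and $N_c$ have the same exponent for functionals that are only Lipschitz continuous.

\section{Proofs}\label{sec:proofs}

\subsubsection*{Proof of Lemma \ref{lem:index}}

(i) Order the variables so that $w_1\le\dots\le w_n$, and write $R=QU$ with $Q$ orthogonal and $U$ upper triangular. Then $P(Qu)=P(RU^{-1}u)$ arises from $P(Ru)$ by replacing each $u_i$ with a linear combination of variables of weight at least $w_i$. This does not lower the weight of any monomial.

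(ii) Let $w$ be admissible with matrix $R$, and give the $i$th component of $R^{-1}\Gamma u$ the weight $w_i$. Go through these linear forms in order of decreasing weight, and keep those that are linearly independent of their predecessors. Complete them to a coordinate system on $\R^{n'}$ by forms of weight $0$. Every discarded form is a combination of kept forms of at least the same weight. So the new weights are admissible for $P\circ\Gamma$.

(iii) Consider the triples $(p,R,w)$ with $R$ orthogonal such that $\partial_u^\alpha f(p+Ru)$ vanishes at $u=0$ whenever $\alpha\ne0$ and $\alpha\cdot w<1$. They form a closed set, and $(R,w)$ ranges over a compact set. This gives lower semicontinuity. The same argument for a fixed series shows that the infimum is attained. \qed

\subsubsection*{Proof of Proposition \ref{prop:lower}}

Fix $f$ as in \eqref{eq:f} with $\kappa(f,0)>0$, and let $0<\kappa'<\kappa(f,0)$. We claim that there is $\delta>0$ with the following property. If $\eps<\delta$, if $E\subseteq\{u\in\Delta_n:\|u\|\le\delta\}$ is convex, and if $f(E)$ lies in a ball of radius $\eps$, then $E$ has volume at most $\eps^{\kappa'}$. Preimages of convex sets under $u\mapsto F_u$ are convex. So the claim implies that $N_c(\eps)$ is at least a constant times $\eps^{-\kappa'}$, which proves the proposition.

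If the claim fails, there are $\eps_j\to0$ and closed convex sets $E_j$ that shrink to $0$, have volume greater than $\eps_j^{\kappa'}$, and are mapped into balls of radius $\eps_j$. By the theorem of \citet{John}, $E_j$ contains an ellipsoid of at least $n^{-n}$ times its volume. Let $p_j$ be its centre, let the columns of the orthogonal matrix $R_j$ be its axes, and write its semi-axes as $\eps_j^{v_{j1}},\dots,\eps_j^{v_{jn}}$. For large $j$ all $v_{ji}$ are nonnegative, and $\limsup_j\sum_iv_{ji}\le\kappa'$. Along a subsequence, $R_j\to R$ and $v_j\to v$.

Fix an integer $m\ge1$, and put $w_{ji}=v_{ji}+1/m$ and $w_i=v_i+1/m$. The function
\[
u\mapsto f\big(p_j+R_j\diag(\eps_j^{w_{ji}})u\big)-f(p_j)
\]
is $O(\eps_j)$ on the unit ball. So is its Taylor remainder of order $m$, because the diagonal matrix has norm at most $\eps_j^{1/m}$. Hence all coefficients of its Taylor polynomial of degree $m-1$ are $O(\eps_j)$, that is,
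\[
\eps_j^{\alpha\cdot w_j}\,\partial_u^\alpha f(p_j+R_ju)\big|_{u=0}=O(\eps_j),\qquad0<|\alpha|<m.
\]
If $\alpha\ne0$ and $\alpha\cdot w<1$, then $|\alpha|<m$, and in the limit $\partial^\alpha(f\circ R)(0)=0$. Thus the weights $\min(w_i,1)$ are admissible, and $\kappa(f,0)\le\kappa'+n/m$. For large $m$ this is a contradiction. \qed

\subsubsection*{Proof of Lemma \ref{lem:rank}}

Choose $F_0=F$ and $F_1,\dots,F_n$ so that both rank conditions hold for $f$ at $0$. Let $w$ be admissible, and work in the corresponding coordinates. The linear part of $f$ involves only variables of weight $1$. After a linear change among these variables, it equals $(u_1,\dots,u_k)$. The matrix of $v^\top D^2f(0)$ in the remaining variables is symmetric of rank $r'\ge r$, so it has a nonzero principal minor with an index set $I$ of size $r'$. A nonzero term of this determinant gives a permutation $\pi$ of $I$ such that $u_iu_{\pi(i)}$ occurs in $f$ for all $i\in I$. Summing the inequalities $w_i+w_{\pi(i)}\ge1$ gives $\sum_{i\in I}w_i\ge r/2$. \qed

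\subsubsection*{Preparations for the proof of Theorem \ref{thm:main}}

We need two ways of building scores in stages. The first applies to reports that are \emph{paths} $a=(a_1,\dots,a_J)$. Here $a_j$ lies in a finite set $G_j\subset\R^n$ that contains $0$ and may depend on $a_1,\dots,a_{j-1}$.

\begin{lem}\label{lem:chain}
Let $B>0$, and let $z_j\in\R^n$ be vectors that depend only on $a_1,\dots,a_{j-1}$. Put $d_j=\|a_j-z_j\|$ and
\begin{equation}\label{eq:sigma}
\sigma(a)=\sum_{j=1}^J(2B)^{-2j}\big(\|a_j\|^2-2a_j^\top z_j\big).
\end{equation}
Suppose that, for a path $a$ and an index $j$, we have $d_j>2$, the distance from $z_j$ to $G_j$ is at most $1$, and $\|z_i\|\le B^{i-j}d_j$ for all $i>j$. Then $\sigma(a)-\min\sigma\ge(2B)^{-2j}d_j^2/3$.
\end{lem}

\begin{proof}
Let $a'=(a_1,\dots,a_{j-1},a_j',0,\dots,0)$, where $a_j'\in G_j$ and $\|a_j'-z_j\|\le1$. Since $\|a_i\|^2-2a_i^\top z_i=d_i^2-\|z_i\|^2$, we get
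\[
(2B)^{2j}\big(\sigma(a)-\sigma(a')\big)\ge d_j^2-1-\sum_{i>j}4^{j-i}d_j^2\ge\tfrac23d_j^2-1\ge\tfrac13d_j^2.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:comp}
Let $S_0$ be a score on a finite set $\A_0$, and for each $a\in\A_0$ let $S_a$ be a score on a finite set $\A_a$. Suppose that all these scores are bounded by $b$ in absolute value, and let $\gamma\in(0,1]$. Then there is a score on the pairs $(a,a')$, $a'\in\A_a$, which is bounded by $b$ and satisfies
\[
\Reg((a,a'),F)\ge\frac{\gamma}{8\hat b}\Reg_a(a',F)
\]
for all $F$, as well as $\Reg((a,a'),F)\ge\gamma/4$ whenever $\Reg_0(a,F)\ge\gamma$.
\end{lem}

\begin{proof}
Take $S_0(a,y)/2+\gamma S_a(a',y)/(8\hat b)$. For the first inequality, change $a'$ only. For the second, note that the expectation of the second term is bounded by $\gamma/8$ in absolute value.
\end{proof}

The next lemma locates $\theta(F)$ at polynomial cost. By a \emph{$t$-net} of a bounded set containing $0$ we mean a subset that contains $0$, has pairwise distances at least $t$, and is maximal with these properties. It is finite, and every point of the set is within $t$ of it.

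\begin{lem}\label{lem:local}
Under (V1)--(V3) there is $c_1>0$ such that, for every $\rho\in(0,1/2]$, there is a menu of size at most $\rho^{-c_1}$ with link values in $\theta(\F)$, with $|S|\le b$, and with $\Reg(a,F)\ge\rho^{c_1}$ whenever $\|\xi(a)-\theta(F)\|>\rho$.
\end{lem}

\begin{proof}
Constants in this proof do not depend on $\rho$ or on any distribution. Let $D(x,F)$ be the Jacobian of $\bar V(\cdot,F)$. By (V2) there is $r_0>0$ with $\|D(x,F)-D(x',F)\|\le c/24$ for $\|x-x'\|\le4r_0$.

\emph{Step 1: a starting point.} Call a pair $(F_0,F)$ \emph{good} if $\bar V(\cdot,F_0)-\bar V(\cdot,F)$ and its Jacobian are bounded by $c\min(r_0,1/24)$ on $\Theta$. Put $\Psi=D(\theta(F_0),F_0)^{-1}$. For a good pair, (V1) gives $\|\theta(F_0)-\theta(F)\|\le r_0$, and therefore
\begin{equation}\label{eq:contr}
\|I-\Psi D(x,F)\|\le1/12\qquad\text{for }x\in\Theta,\ \|x-\theta(F)\|\le3r_0.
\end{equation}

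There are $\delta>0$ and finitely many points $x^i\in\Theta$ such that, with $W(y)=(V(x^i,y))_i$, every pair with $\|\bar W(F_0)-\bar W(F)\|\le2\delta$ is good. Indeed, the differences $\bar V(\cdot,F_0)-\bar V(\cdot,F)$ are relatively compact in the $C^1$ norm by (V2). If the assertion failed, they would have a nonzero limit that vanishes on a dense set.

Take as reports finitely many $F_0\in\F$ such that every $\bar W(F)$ is within $\delta$ of some $\bar W(F_0)$. Use the score $\|\bar W(F_0)\|^2-2\bar W(F_0)^\top W(y)$. Its regret is at least $3\delta^2$ unless $(F_0,F)$ is good. After division by a constant, it is bounded by $b$.

\emph{Step 2: iteration.} Given $F_0$, put $x_0=\theta(F_0)$ and $r_j=2^{-j}r_0$. Let $J\ge1$ be minimal with $3r_J\le\rho$. Define paths recursively. Let $G_j$ be a $1/2$-net of
\[
\{(x-x_{j-1})/r_j:x\in\theta(\F),\ \|x-x_{j-1}\|\le3r_{j-1}\},
\]
and put $x_j=x_{j-1}+r_ja_j\in\theta(\F)$. The sets $G_j$ lie in a ball of radius $6$, so their sizes are bounded. The link is $x_J$. The score is \eqref{eq:sigma} with $-\Psi V(x_{j-1},y)/r_j$ in place of $z_j$, for a constant $B\ge2$ chosen below. It is bounded by a constant times $b$. Its expectation is \eqref{eq:sigma} with $z_j=-\Psi\bar V(x_{j-1},F)/r_j$.

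Let $(F_0,F)$ be good and $t=\theta(F)$. If $\|x_{j-1}-t\|\le3r_{j-1}$, then \eqref{eq:contr} gives $\|z_j-(t-x_{j-1})/r_j\|\le1/2$. In that case $z_j$ is within $1$ of $G_j$, and $\|x_j-t\|\le r_j(d_j+1/2)$. By induction, $\|x_J-t\|\le\rho$ if all $d_j\le2$. Otherwise let $j$ be the first index with $d_j>2$. For $i>j$,
\[
\|x_{i-1}-t\|\le r_j(d_j+1/2)+6r_j\le5r_jd_j .
\]
By (V2) it follows that $\|z_i\|\le C2^{i-j}d_j$ for a constant $C\ge1$. With $B=2C$, Lemma \ref{lem:chain} shows that the regret is at least $(2B)^{-2J}$.

Normalize this score and combine the two steps by Lemma \ref{lem:comp}. Since $J=O(\log(1/\rho))$, the assertion follows.
\end{proof}

The following finite-dimensional statement is the core of the construction.

\begin{lem}\label{lem:refine}
Let $n,m\ge1$ be integers, $\kappa\ge0$ and $L\ge1$. There is a constant $C=C(n,m,k,\kappa,L)$ such that the following holds for $\eps<1/C$. Let $K$ be a non-empty subset of $\{q\in\R^n:\|q\|\le L\}$. Let $f\colon\R^n\to\R^k$ be smooth, with derivatives of orders $1,\dots,m$ bounded by $L$. Suppose that for all $q_0,\dots,q_l\in K$, $1\le l\le n$, there is a series $P$ with $\kappa(P)\le\kappa$ whose derivatives of orders $1,\dots,m$ at $0$ are within $\eps^2$ of those of
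\begin{equation}\label{eq:slice}
u\mapsto f\Big(q_0+\sum_{i=1}^lu_i(q_i-q_0)\Big).
\end{equation}
Then there are a set $\A$ of size at most $C\eps^{-\kappa-2n/m}$, a link $\xi\colon\A\to f(K)$, and affine functions $\sigma(a,\cdot)$ on $\R^n$ with $|\sigma(a,q)|\le1+\|q\|$, such that
\[
\sigma(a,q)-\min_{a'\in\A}\sigma(a',q)\ge\|\xi(a)-f(q)\|^2/C
\]
for all $a\in\A$ and $q\in K$ with $\|\xi(a)-f(q)\|>C\eps$.
\end{lem}

\begin{proof}
Put $J=2nm$ and $\lambda=\eps^{-1/J}$. We may assume that $\lambda$ exceeds any given constant. Along each path we construct invertible matrices $M_j$, which depend only on $a_1,\dots,a_{j-1}$, and points
\[
p_j=p_{j-1}+M_ja_j/\lambda\in K
\]
with the following property.
\begin{quote}
$(*_j)$\quad The derivatives of orders $1,\dots,m$ of $f_j(u)=f(p_j+M_ju)$ are bounded on the unit ball by $\delta_j=L(C_0/\lambda)^{j-1}$.
\end{quote}
Here $C_0\ge1$ depends only on $n$ and $m$. Note that $\delta_j/\lambda\ge\eps$ for $j\le J$. To start, fix $p_0\in K$, let $M_1=I$, and let $G_1$ be a $1$-net of $\lambda(K-p_0)$. Then $|G_1|\le C\lambda^n$, and $(*_1)$ holds.

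\emph{Step 1: the next grid.} Suppose that $(*_j)$ holds, where $j<J$, and let
\[
E=\{e\in M_j^{-1}(K-p_j):\|e\|\le2/\lambda\}.
\]
Choose $e_1,\dots,e_l\in E$ successively, for as long as possible, so that each has distance greater than $\lambda^{-2}$ from the span of its predecessors. Every point of $E$ is then within $\lambda^{-2}$ of $U=\operatorname{span}(e_1,\dots,e_l)$.

If $l\ge1$, the map $\Gamma\colon\R^l\to U$, $u\mapsto\sum_iu_ie_i$, has norm at most $1$, and the product of its singular values exceeds $\lambda^{-2l}$. Hence $\|\Gamma^{-1}\|\le\lambda^{2n}$. The function $f_j\circ\Gamma$ is of the form \eqref{eq:slice}; let $P$ be the associated series. The derivatives of orders $1,\dots,m$ at $0$ of $P\circ\Gamma^{-1}$ and of the restriction of $f_j$ to $U$ differ by at most $\lambda^{2nm}\eps^2=\eps$. By Lemma \ref{lem:index}, there is an orthonormal basis of $U$ in which $P\circ\Gamma^{-1}$ has admissible weights with sum at most $\kappa$. Raise each weight below $1/m$ to $1/m$, and call the results $w_1,\dots,w_l$.

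Complete this basis, which is empty if $l=0$, to an orthogonal matrix $R$. Put $w_i=1$ for $i>l$, and let $\psi=f_j\circ R$. Then
\begin{equation}\label{eq:coef}
\lambda^{-\alpha\cdot w}\|\partial^\alpha\psi(0)\|\le\delta_j/\lambda,\qquad1\le|\alpha|\le m.
\end{equation}
Indeed, for $\alpha\cdot w\ge1$ this follows from $(*_j)$. If $\alpha\cdot w<1$, then $\alpha$ involves only directions in $U$, and the corresponding derivative of $P\circ\Gamma^{-1}$ vanishes. So $\|\partial^\alpha\psi(0)\|\le\eps\le\delta_j/\lambda$.

Let $\Lambda=\diag(\lambda^{-w_i})$ and $M_{j+1}=M_jR\Lambda$, and let $G_{j+1}$ be a $1$-net of $\lambda\Lambda^{-1}R^\top E$. Then $p_{j+1}\in p_j+M_jE\subseteq K$ and $\|a_{j+1}\|\le2\lambda$. The $i$th coordinate of a point of $G_{j+1}$ is bounded by $2\lambda^{w_i}$ for $i\le l$, and by $1$ for $i>l$. Hence $|G_{j+1}|\le C\lambda^{\kappa+n/m}$. As $J\ge m$, the total number of paths is at most
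\[
C\lambda^{n+(J-1)(\kappa+n/m)}\le C\eps^{-\kappa-2n/m}.
\]

\emph{Step 2: proof of $(*_{j+1})$.} We have $f_{j+1}(u)=\psi(v+\Lambda u)$ with $\|v\|\le2/\lambda\le1/2$ and $\|\Lambda\|\le\lambda^{-1/m}\le1/2$. Let $\psi_0(u)=\psi(\Lambda u)$. Since $\alpha\cdot w\ge1$ for $|\alpha|=m$, the partial derivatives of order $m$ of both $f_{j+1}$ and $\psi_0$ are bounded by $\delta_j/\lambda$ on the unit ball. By \eqref{eq:coef} and Taylor's formula, the partial derivatives of $\psi_0$ of orders $1,\dots,m-1$ are bounded there by $C(n,m)\delta_j/\lambda$. By $(*_j)$, those of $f_{j+1}$ differ from them by at most $\delta_j\|v\|\le2\delta_j/\lambda$. This proves $(*_{j+1})$ for a suitable $C_0$.

\emph{Step 3: the score.} Let $\xi(a)=f(p_J)$. Define $\sigma(a,q)$ by \eqref{eq:sigma} with $B=2\lambda$ and $z_j=\lambda M_j^{-1}(q-p_{j-1})$. Since $\|M_j^{-1}\|\le\lambda^{j-1}$ and $\|a_j\|\le C\lambda$, we have $|\sigma(a,q)|\le C(1+\|q\|)$. We divide by this constant at the end.

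Let $q\in K$, and note that $d_j=\lambda\|M_j^{-1}(q-p_j)\|$. If all $d_j\le2$, then $(*_J)$ gives $\|\xi(a)-f(q)\|\le2\delta_J/\lambda\le C\eps$. Otherwise let $j$ be the first index with $d_j>2$. Then $z_j$ belongs to the set of which $G_j$ is a $1$-net. For all $i<J$ we have $\|z_{i+1}\|\le\lambda d_i$ and $d_{i+1}\le\lambda(d_i+2)$. By induction, $d_i\le B^{i-j}d_j$ and $\|z_i\|\le B^{i-j}d_j$ for $i>j$. Lemma \ref{lem:chain} now gives
\[
\sigma(a,q)-\min_{a'}\sigma(a',q)\ge(4\lambda)^{-2j}d_j^2/3 .
\]

It remains to show that $\|\xi(a)-f(q)\|\le C\lambda^{-j}d_j$. By $(*_i)$ we have $\|f(p_{i+1})-f(p_i)\|\le2\delta_i/\lambda$. For $\lambda\ge2C_0$ this gives $\|f(p_J)-f(p_j)\|\le4\delta_j/\lambda$. If $j=1$ or $d_j\le\lambda$, the bound on the first derivative gives $\|f(p_j)-f(q)\|\le\delta_jd_j/\lambda$. In the remaining case, both $q$ and $p_j$ have the form $p_{j-1}+M_{j-1}u$ with $\|u\|\le2/\lambda$, so that
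\[
\|f(p_j)-f(q)\|\le4\delta_{j-1}/\lambda\le4\delta_j\le4\delta_jd_j/\lambda .
\]
Since $\delta_j/\lambda\le C\lambda^{-j}$, the proof is complete.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}

The function $\bar V(x,F_u)$ is smooth in $x$ and affine in $u$. By (V1) and the implicit function theorem, $\theta(F_u)$ extends smoothly near each point of $\Delta_n$ as a solution of $\bar V(x,F_u)=0$. So $T$ is mixture-smooth. Near $0$, the solution is constant on the kernel of the linear map $u\mapsto\bar V(\theta(F_0),F_u)$. Weights $0$ on this kernel and $1$ on a complement show that $\kappa(T)\le\ell$.

A menu satisfying \eqref{eq:strength} is $\eps$-consistent. By Propositions \ref{prop:osband} and \ref{prop:lower}, it therefore suffices to prove the last assertion of the theorem.

Fix $\eta>0$, and let $c_1$ be as in Lemma \ref{lem:local}. Choose an integer $s\ge1$ with $3(c_1+1)/s<\eta/2$. Let $\Pi$ be the space of polynomial maps $\R^\ell\to\R^\ell$ of degree at most $s$, and identify it with $\R^n$. Then choose $m$ with $2n/m<\eta/4$. Constants below may depend on $s$ and $m$, but not on $\eps$, on reports or on distributions. Let $\eps$ be small, put $\rho=\eps^{3/s}$, and take the menu of Lemma \ref{lem:local}. For each of its link values $x_0$ we construct a second menu, designed for the class
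\[
\F'=\{F\in\F:\|\theta(F)-x_0\|\le\rho\}.
\]

\emph{Step 1: finitely many expectations.} For $\|\tau\|\le2$ let $v_F(\tau)=\rho^{-1}\bar V(x_0+\rho\tau,F)$. Let $\mathcal I$ be the linear projection onto $\Pi$ given by interpolation at a fixed unisolvent set of points in the unit ball. Define
\[
\phi(y)=\mathcal I\big[\tau\mapsto\rho^{-1}V(x_0+\rho\tau,y)\big]\in\Pi .
\]
Then $\|\phi\|\le Cb/\rho$ and $\bar\phi(F)=\mathcal Iv_F$. By (V2), the derivatives of $v_F$ of order $j\ge1$ are $O(\rho^{j-1})$. So $v_F$ differs from its Taylor polynomial of degree $s$ by $O(\rho^s)$ in the $C^{m+1}$ norm on the ball of radius $2$. Since $\mathcal I$ reproduces this polynomial,
\begin{equation}\label{eq:interp}
\|v_F-\mathcal Iv_F\|_{C^{m+1}}=O(\rho^s)=O(\eps^3).
\end{equation}

Let $F\in\F'$. The zero $\tau_F=(\theta(F)-x_0)/\rho$ of $v_F$ lies in the unit ball. Moreover, $\mathcal Iv_F$ is within $O(\rho)$ of the affine map $\tau\mapsto D(\tau-\tau_F)$, where $D$ is the Jacobian of $\bar V(\cdot,F)$ at $\theta(F)$. These affine maps belong to the fixed compact set
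\[
Q=\{\tau\mapsto D(\tau-\tau'):\|\tau'\|\le1,\ \|D\|\le C,\ \|D^{-1}\|\le1/c\}\subset\Pi .
\]
By the contraction principle and the implicit function theorem, every $q$ in a fixed neighbourhood of $Q$ has exactly one zero $\zeta(q)$ in the ball of radius $2$. This zero depends smoothly on $q$, and the inverse Jacobian of $q$ there is uniformly bounded. Let $\chi\colon\Pi\to[0,1]$ be smooth, compactly supported in this neighbourhood, and equal to $1$ near $Q$. Define
\[
f(q)=g\big(x_0+\rho\,\chi(q)\zeta(q)\big),\qquad K=\bar\phi(\F').
\]
The set $K$ and the derivatives of $f$ up to order $m$ are bounded by a constant $L$. For small $\eps$ we have $\chi=1$ near $K$.

\emph{Step 2: comparison of $f$ and $T$.} For $F\in\F'$, \eqref{eq:interp} gives $v_F(\zeta(\mathcal Iv_F))=O(\eps^3)$. By (V1),
\begin{equation}\label{eq:close}
\zeta(\mathcal Iv_F)-\tau_F=O(\eps^3),\qquad\text{and hence}\qquad f(\bar\phi(F))-T(F)=O(\eps^3).
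\end{equation}
Let $F_0,\dots,F_l\in\F'$ with $l\le n$, and put $q_i=\bar\phi(F_i)$. Near $u=0$ we have $T(F_u)=g(x_0+\rho\tau(u))$, where $\tau(u)$ is the zero of $v_{F_0}+\sum_iu_i(v_{F_i}-v_{F_0})$. The function \eqref{eq:slice} is given by the same formula with $\mathcal Iv_{F_i}$ in place of $v_{F_i}$.

By implicit differentiation, the derivatives of $\tau$ at $0$ of orders $1,\dots,m$ are universal polynomials in the inverse Jacobian of $v_{F_0}$ and in the derivatives of the $v_{F_i}$ of orders $0,\dots,m$, all evaluated at $\tau(0)$. These arguments are bounded. By \eqref{eq:interp} and \eqref{eq:close}, they change by $O(\eps^3)$ when the $v_{F_i}$ are replaced by the $\mathcal Iv_{F_i}$. So for small $\eps$, the hypothesis of Lemma \ref{lem:refine} holds with $\kappa=\kappa(T)$, where $P$ is the Taylor series of $u\mapsto T(F_u)$.

\emph{Step 3: conclusion.} Take $\A$, $\xi$ and $\sigma$ from Lemma \ref{lem:refine}. For a suitable constant $C$, the score $\rho\,\sigma(a,\phi(y))/C$ is bounded by $b$. Since $\sigma(a,\cdot)$ is affine, its expectation is $\rho\,\sigma(a,\bar\phi(F))/C$. By \eqref{eq:close}, and after enlarging $C$, its regret is at least $\rho\|\xi(a)-T(F)\|^2/C$ whenever $F\in\F'$ and $\|\xi(a)-T(F)\|>C\eps$.

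Combine these menus with that of Lemma \ref{lem:local}, using Lemma \ref{lem:comp} with $\gamma=\rho^{c_1}$ and the links of the second stage. If $F\notin\F'$, the regret is at least $\rho^{c_1}/4$, while $\|\xi(a)-T(F)\|$ is bounded. The combined menu therefore has size at most $C\rho^{-c_1}\eps^{-\kappa(T)-2n/m}$, and for all $F\in\F$ it satisfies
\[
\Reg(a,F)\ge\rho^{c_1+1}\|\xi(a)-T(F)\|^2/C\qquad\text{whenever }\|\xi(a)-T(F)\|>C\eps .
\]
Replace $\eps$ by $\eps/C$. The choice of $s$ and $m$ gives the assertion. \qed

\subsubsection*{Proof of Corollary \ref{cor:cxls}}

By Theorem \ref{thm:main} we have to compute $\kappa(T)$. The lower bounds follow from Lemma \ref{lem:rank}. For the upper bounds, let $f$ be as in \eqref{eq:f}. By Lemma \ref{lem:index}(iii), it suffices to show that $\kappa(f,p)\le k$ for interior points $p$ of $\Delta_n$ arbitrarily close to $0$. This inequality holds if $f$ is constant near $p$ on an affine subspace through $p$ of codimension at most $k$: use weights $0$ along the subspace and $1$ on a complement.

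(i) The rank of $Df$ is locally constant on a dense open set. Near a point of this set, the level set of $f$ is a submanifold of codimension at most $k$. Being convex, it is locally an affine subspace.

(ii) By Lemma \ref{lem:index}(ii), adding distributions to $F_1,\dots,F_n$ does not decrease $\kappa(f,0)$. So we may assume that $Df$ has rank $k$ near $0$. The level sets in the interior of $\Delta_n$ are then, near $0$, submanifolds of codimension $k$. Their second fundamental forms vanish by assumption, so they are locally affine. \qed

\subsubsection*{Proof of Theorem \ref{thm:scalar}}

Since $T$ is not constant, $DT(F)\ne0$ for some $F$. Lemma \ref{lem:rank} gives $\kappa(T)\ge1+r/2$; in particular, $r$ is finite. For the converse, let $f$ be as in \eqref{eq:f}. By Lemma \ref{lem:index}(iii), it suffices to bound $\kappa(f,p)$ on a dense set of interior points. If $f$ is constant near $p$, the index is $0$. We may therefore assume that, near $p$, we have $Df\ne0$ and the restriction of $D^2f$ to $\ker Df$ has constant rank $r'\le r$.

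In suitable affine coordinates $(t,v)\in\R\times\R^{n-1}$ centred at $p$, the level set through $p$ is a graph $t=\psi(v)$ with $\psi(0)=0$ and $\nabla\psi(0)=0$. The function $f-f(p)$ is a smooth multiple of $t-\psi(v)$, and the Hessian of $\psi$ has constant rank $r'$.

We now use a classical argument; compare \citet{HN}. By the rank theorem, $\nabla\psi$ maps a neighbourhood of $0$ onto a manifold $\Sigma$ of dimension $r'$, with connected fibres of dimension $n-1-r'$. The function $v^\top\nabla\psi(v)-\psi(v)$ has differential $v^\top\mathrm d(\nabla\psi)$. So it is constant on the fibres and defines a function on $\Sigma$, whose gradient at $\nabla\psi(v)$ is the orthogonal projection of $v$ onto the tangent space. It follows that the fibre through $0$ lies in the normal space $U$ of $\Sigma$ at $0$. As the dimensions agree, the fibre is a neighbourhood of $0$ in $U$.

Thus $\psi$ and $\nabla\psi$ vanish on $U$ near $0$. Every monomial of $\psi$ therefore has degree at least two in the $r'$ coordinates of $U^\perp$. The weights $1$ for $t$, $1/2$ on $U^\perp$ and $0$ on $U$ are admissible, so $\kappa(f,p)\le1+r'/2$. \qed

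\subsubsection*{Proof of Example \ref{ex:third}}

The functional is a polynomial in the mean, so it is regular. By Lemma \ref{lem:index}(ii), $\kappa(T)$ is the supremum of the indices of this polynomial on $[-1,1]^7$.

Expand the polynomial at a point where $(p,q)=(p_0,q_0)$, and denote the increments again by $u$, $p$ and $q$. The cubic term contributes the quadratic terms
\[
\det(p_0,q)\,q+\det(p,q_0)\,q+\det(p,q)\,q_0 .
\]
By Cramer's rule, $\det(p,q)q_0=\det(q_0,q)p+\det(p,q_0)q$. So these terms can be absorbed by a linear change of $u_4,u_5$, and the linear terms by a linear change of $u_6,u_7$. Hence the weights $(\frac13,\frac13,\frac13,\frac23,\frac23,1,1)$ are admissible at every point, and $\kappa(T)\le13/3$.

Suppose that the index at $0$ is at most $4$. As in the proof of Lemma \ref{lem:rank}, the polynomial $P=u_4p+u_5q+\det(p,q)q$ in five variables then has admissible weights with sum at most $2$. For $v\ne0$, the Hessian of $v^\top P$ at $0$ has rank $4$, and its kernel is spanned by $e=(v_2^2,-v_1v_2,v_1^2,0,0)$. Pass to the admissible coordinates. The adjugate of the Hessian is a nonzero multiple of $ee^\top$. If $e_i\ne0$, the principal minor omitting $i$ is therefore nonzero, so the other four weights sum to at least $2$, and $w_i=0$. Thus all the vectors $e$ lie in the subspace of weight $0$, on which $P$ vanishes. But in the original coordinates they span $\{u_4=u_5=0\}$, where $P$ does not vanish identically. This contradiction shows that $\kappa(T)>4$. \qed

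\subsubsection*{Proof of Theorem \ref{thm:spectral}}

The quantile $F_u^{-1}(\alpha)$ is jointly smooth in $(\alpha,u)\in[0,1]\times\Delta_n$, and $\ES_\alpha(F)=\int_0^1F^{-1}(\alpha s)\diff s$. Hence $\nu_\mu$ is mixture-smooth, and we may differentiate under the integral. With $t_\alpha=F^{-1}(\alpha)$ we have $\ES_\alpha(F)=t_\alpha-\alpha^{-1}\int_0^{t_\alpha}F(y)\diff y$. In a direction with distribution function $H$, the derivative of $t_\alpha$ is $-H(t_\alpha)/F'(t_\alpha)$. Therefore
\begin{align*}
D\nu_\mu(F)H&=-\int\frac1\alpha\int_0^{t_\alpha}H(y)\diff y\,\mu(\mathrm d\alpha),\\
D^2\nu_\mu(F)[H,H]&=\int\frac{H(t_\alpha)^2}{\alpha F'(t_\alpha)}\,\mu(\mathrm d\alpha).
\end{align*}
Since $H(1)=0$, the second derivative has rank at most $L$.

At the uniform distribution, $t_\alpha=\alpha$, and $H$ can be any polynomial vanishing at $0$ and $1$. The first derivative is the integral of $H$ against a nonzero absolutely continuous measure. By the Weierstrass theorem, it is linearly independent of any finite set of evaluations at points of $(0,1)$. So for finite $L$, the second derivative has rank $L$ on the kernel of the first. For $L=\infty$, it is positive definite on these polynomials. In that case Lemma \ref{lem:rank} and Propositions \ref{prop:osband} and \ref{prop:lower} give $\ord(\nu_\mu)=\infty$.

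For finite $L$, it remains to check regularity and to apply Theorem \ref{thm:scalar}. Write $\mu=p_0\delta_1+\sum_{i=1}^Lp_i\delta_{\alpha_i}$ with $\alpha_i\in(0,1)$. Let $\theta=(t_{\alpha_1},\dots,t_{\alpha_L},\nu_\mu)$ and $\Theta=(0,1)^L\times(-1,2)$. Following \citet{FZ}, take
\[
V_i=\one\{y\le x_i\}-\alpha_i\quad(i\le L),\qquad
V_{L+1}=x_{L+1}-p_0y-\sum_{i=1}^L\frac{p_i}{\alpha_i}\,y\one\{y\le x_i\}.
\]
Assumptions (V2) and (V3) are clear. The quantiles are bounded away from $0$ and $1$. Moreover, $|\bar V_i|\ge|x_i-t_{\alpha_i}|/2$ for $i\le L$, and $\bar V_{L+1}=x_{L+1}-\nu_\mu(F)+O(\sum_i|x_i-t_{\alpha_i}|)$ uniformly. This gives (V1). \qed

\subsubsection*{Proof of Proposition \ref{prop:covar}}

Each functional is the second component $T$ of a pair $\theta$. For CoVaR, Marginal Expected Shortfall and the $n$th central moment, respectively, we use
\begin{align*}
V&=\big(\one\{y_1\le x_1\}-\beta,\ \one\{y_1\le x_1,\,y_2\le x_2\}-\alpha\beta\big),&\Theta&=(0,1)^2,\\
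V&=\big(\one\{y_1\le x_1\}-\beta,\ \beta x_2-y_2\one\{y_1\le x_1\}\big),&\Theta&=(0,1)\times(-1,2),\\
V&=\big(x_1-y,\ x_2-(y-x_1)^n\big),&\Theta&=(-2,2)^2.
\end{align*}
Assumptions (V2) and (V3) are clear, and the density bounds keep $\theta$ in a compact subset of $\Theta$. The function $\bar V_1$ depends only on $x_1$. Both $\partial_1\bar V_1$ and $\partial_2\bar V_2(\theta_1(F),\cdot\,,F)$ are bounded below by a positive constant. This gives (V1) as in the previous proof. So $T$ is regular, and $\ord(T)\le2$.

Implicit differentiation yields
\[
DT(F)h=-\frac{\bar V_2(\theta,h)-\omega(F)\bar V_1(\theta,h)}{\partial_2\bar V_2(\theta,F)},\qquad
\omega(F)=\frac{\partial_1\bar V_2(\theta,F)}{\partial_1\bar V_1(\theta,F)},
\]
where $\theta=\theta(F)$. Let $F$ be uniform. Consider the four linear functionals of the density of $h$ given by the total mass, by $\bar V_1(\theta,h)$, by $\bar V_2(\theta,h)$, and by $\partial_1\bar V_2(\theta,h)-\omega(F)\partial_1\bar V_1(\theta,h)$. For the two systemic risk measures, the first three are represented by linearly independent absolutely continuous measures, and the fourth by a nonzero measure on the segment $\{y_1=\theta_1\}$. For the $n$th central moment, they are represented by polynomials of degrees $0$, $1$, $n$ and $n-1$. Except in the case of the variance, they are therefore linearly independent on polynomial densities.

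In these cases we can choose a direction $h$ with $\bar V(\theta,h)=0$ on which the fourth functional is nonzero, and a direction $h'$ with $\bar V(\theta,h')=(1,\omega(F))$. Both lie in $\ker DT(F)$. Along $F+sh$, the pair $\theta$ is constant, while $\omega$ has a nonzero derivative at $s=0$. Hence $D^2T(F)[h,h]=0$ and $D^2T(F)[h,h']\ne0$. The rank on the kernel is at least $2$, and Theorem \ref{thm:scalar} gives $\ord(T)=2$.

For the variance, $D^2T(F)[h,h]=-2(\int y\diff h)^2$ has rank at most $1$. At the uniform distribution it does not vanish on the kernel of $DT(F)h=\int(y-1/2)^2\diff h$. Thus $r=1$, and the order is $3/2$. \qed

\begin{thebibliography}{99}

\bibitem[Davydov(2012)]{Davydov}
O.~Davydov. Approximation by piecewise constants on convex partitions. \emph{J. Approx. Theory}, 164:346--352, 2012.

\bibitem[Davydov et~al.(2020)]{DKS}
O.~Davydov, O.~Kozynenko and D.~Skorokhodov. Optimal approximation order of piecewise constants on convex partitions. \emph{J. Complexity}, 58, 2020. arXiv:1904.09005.

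\bibitem[Fissler and Hoga(2024)]{FH}
T.~Fissler and Y.~Hoga. Backtesting systemic risk forecasts using multi-objective elicitability. \emph{J. Bus. Econom. Statist.}, 42:485--498, 2024.

\bibitem[Fissler and Ziegel(2016)]{FZ}
T.~Fissler and J.~F. Ziegel. Higher order elicitability and Osband's principle. \emph{Ann. Statist.}, 44:1680--1707, 2016. arXiv:1503.08123.

\bibitem[Frongillo and Kash(2015)]{FK15}
R.~Frongillo and I.~A. Kash. Vector-valued property elicitation. In \emph{Proc. 28th Conference on Learning Theory}, pages 710--727, 2015.

\bibitem[Frongillo and Kash(2021)]{FK21}
R.~Frongillo and I.~A. Kash. Elicitation complexity of statistical properties. \emph{Biometrika}, 108:857--879, 2021.

\bibitem[Gneiting(2011)]{Gneiting}
T.~Gneiting. Making and evaluating point forecasts. \emph{J. Amer. Statist. Assoc.}, 106:746--762, 2011.

\bibitem[Gressman(2019)]{Gressman}
P.~T. Gressman. On the Oberlin affine curvature condition. \emph{Duke Math. J.}, 168:2075--2126, 2019.

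\bibitem[Hartman and Nirenberg(1959)]{HN}
P.~Hartman and L.~Nirenberg. On spherical image maps whose Jacobians do not change sign. \emph{Amer. J. Math.}, 81:901--920, 1959.

\bibitem[Jia(2026)]{Jia}
J.~Jia. An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009, 2026.

\bibitem[John(1948)]{John}
F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, pages 187--204. Interscience, 1948.

\bibitem[Lambert et~al.(2008)]{LPS}
N.~Lambert, D.~M. Pennock and Y.~Shoham. Eliciting properties of probability distributions. In \emph{Proc. 9th ACM Conference on Electronic Commerce}, pages 129--138, 2008.

\bibitem[Lambert and Shoham(2009)]{LS}
N.~Lambert and Y.~Shoham. Eliciting truthful answers to multiple-choice questions. In \emph{Proc. 10th ACM Conference on Electronic Commerce}, pages 109--118, 2009.

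\bibitem[Osband(1985)]{Osband}
K.~H. Osband. \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, University of California, Berkeley, 1985.

\bibitem[Steinwart et~al.(2014)]{Steinwart}
I.~Steinwart, C.~Pasin, R.~Williamson and S.~Zhang. Elicitation and identification of properties. In \emph{Proc. 27th Conference on Learning Theory}, pages 482--526, 2014.

\bibitem[Whitmeyer(2026)]{Whitmeyer}
M.~Whitmeyer. Bins. arXiv:2609.27888, 2026.

\bibitem[Yomdin(1987)]{Yomdin}
Y.~Yomdin. Volume growth and entropy. \emph{Israel J. Math.}, 57:285--300, 1987.

\end{thebibliography}

\end{document}
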